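# Exponential and Cosine Step Sizes: Noise Adaptivity from a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhuang, and Orabona (2021) showed that Stochastic Gradient Descent (SGD) with exponential or cosine step sizes adapts to the noise on smooth functions satisfying the Polyak-Łojasiewicz (PL) condition. Their proof unrolls a recursion and estimates the resulting weighted sum for each schedule. A later proof splits the run into two phases, with a different lemma for each. We give a shorter proof, based on one observation: for exponential step sizes, the recursion has an exact solution that is an *affine function of the step size*. Subtracting this solution leaves a contraction. The same subtraction handles the cosine schedule once its values are clipped from below. We recover both guarantees with smaller constants, after correcting two misprints in the original statements.

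## 1 Introduction

On a smooth PL function, SGD with a constant step size converges linearly if the noise vanishes at the optimum. If the noise persists, the step size must decrease. The main result of Li et al. (2021, Theorems 1 and 2) is that the user need not know which case applies. After $T$ steps, the exponential schedule has error $\exp(-\Omega(T/\ln T))+O(b\ln^2T/T)$, where $b$ is the level of persistent noise. The cosine schedule has error $\exp(-\Omega(T))+O(b/T^{2/3})$. Neither schedule depends on $b$.

A standard computation reduces both statements to a scalar recursion, and most of the work in the existing proofs goes into solving it. In this paper, we replace that work with one line of algebra. Our contributions are:

- We prove both theorems from one comparison lemma that applies to the whole run. The proof uses no weighted sums of products and no integrals.
- For the exponential step size, we get a noise term with one logarithm and no exponential prefactor. We also derive the original form of the bound over its entire range of parameters.
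- For the cosine step size, we reduce the leading constant of the noise term from about $120$ to less than $4.3$ and remove the lower-order term.

Section 2 reviews earlier proofs and Section 3 fixes the setting. Section 4 states and proves the guarantees. The Appendix contains the standard descent computation and the examples showing that the two corrections are necessary.

## 2 Related Work

**Unrolling the recursion.** Li et al. (2021) bound the effect of the noise by a multiple of $\sum_t\eta_t^2\exp(-\mu\sum_{i>t}\eta_i)$, where $\eta_t$ is the step size and $\mu$ the PL constant. They estimate the inner and outer sums separately for each schedule. Their proof rests on six lemmas, including a comparison with a Gamma integral. Vaswani et al. (2022) obtain a bound of the same form for exponential step sizes on strongly convex finite sums.

**Comparison with a multiple of the step size.** Bounding a recursion by an explicit comparison sequence is a classical method (Chung, 1954). For a constant step size, one subtracts the fixed point (e.g., Bottou et al., 2018). For slowly decreasing step sizes, the noise term is at most a multiple of the current step size (Li and Wai, 2021, Lemma 4; Dieuleveut et al., 2023, Lemma 17). These lemmas require $\eta_t-\eta_{t+1}=O(\mu\eta_t^2)$, which both of our schedules violate near the end of a long run.

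**The generalized Chung's lemma.** The closest work, and the simplest earlier treatment we know, is by Jiang et al. (2024). Their Theorem 2.1 subtracts a multiple of the step size to get a contraction. Its hypothesis holds for only part of the run, so they locate the last iteration where it applies and continue with an extension lemma (their Lemma 2.5). Their framework also covers other PL exponents and random reshuffling, which we do not consider.

We share their subtraction step, and our clipping of the cosine schedule is a counterpart of their split. Our new ingredient is an *additive* shift of the step size. It eliminates the split for the exponential schedule. For the cosine schedule, it leaves only a pointwise check, with no switching time to compute and no bounds to join.

**The $\ln T/T$ rate.** Wang et al. (2021) prove this rate, with a matching lower bound, for stagewise step decay on strongly convex functions. Jiang et al. (2024) prove it for exponential step sizes under the PL condition. We therefore claim novelty for the proof and not for the rate.

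## 3 Problem Set-up

**Notation.** Norms are Euclidean, and $\mathbb E_t$ is the expectation conditioned on everything before the $t$-th stochastic gradient is drawn.

**Setting and Assumptions.** Let $f:\mathbb R^d\to\mathbb R$ have finite infimum $f^\star$. From a given $\boldsymbol x_1$, SGD computes $\boldsymbol x_{t+1}=\boldsymbol x_t-\eta_t\boldsymbol g_t$ for $t=1,\dots,T$, where $\mathbb E_t\boldsymbol g_t=\nabla f(\boldsymbol x_t)$. The assumptions are those of Li et al. (2021):

- **(A1)** $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.
- **(A2)** There is $\mu>0$ with $\|\nabla f(\boldsymbol x)\|^2\ge2\mu(f(\boldsymbol x)-f^\star)$ for all $\boldsymbol x$.
- **(A3)** There are $a,b\ge0$ with $\mathbb E_t\|\boldsymbol g_t-\nabla f(\boldsymbol x_t)\|^2\le a\|\nabla f(\boldsymbol x_t)\|^2+b$ for all $t$.

The theorems are trivial for constant $f$, so we exclude that case. We write

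$$
\Delta_t=\mathbb Ef(\boldsymbol x_t)-f^\star,\qquad h_t=\mu\eta_t,\qquad \kappa=\frac{L(1+a)}{\mu},\qquad B=\frac{Lb}{2\mu^2}.
$$

**Exponential and Cosine Step Size.** Let $\eta_0=1/(L(1+a))$, so that $\mu\eta_0=1/\kappa$. The exponential schedule is

$$
\eta_t=\eta_0\alpha^t,\qquad \alpha=(\beta/T)^{1/T},\qquad 1\le\beta<T. \tag{1}
$$

The cosine schedule (Loshchilov and Hutter, 2017) is

$$
\eta_t=\frac{\eta_0}{2}\Big(1+\cos\frac{t\pi}{T}\Big)=\eta_0\cos^2\frac{t\pi}{2T}. \tag{2}
$$

## 4 Convergence and Adaptivity of the Two Step Sizes

### 4.1 Noise and Step Sizes

One step of SGD satisfies the recursion

$$
\Delta_{t+1}\le(1-h_t)\Delta_t+Bh_t^2 \tag{3}
$$

(Lemma 1 below). If $h_t$ is a constant $h$, the right-hand side has the fixed point $Bh$. When the step size decreases, the error lags behind this moving level. The size of the lag comes from the identity

$$
(1-h)(h+\delta)+h^2=(1-\delta)h+\delta. \tag{4}
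$$

Indeed, take $h_{t+1}=\alpha h_t$ and $\delta=1-\alpha$. Then (4) says that $B(h_t+1-\alpha)$ satisfies (3) *with equality*. Under schedule (1), $h_T=\beta/(\kappa T)$ and $1-\alpha\le\ln(T/\beta)/T$, which gives the noise term at once.

### 4.2 Convergence Guarantees

**Theorem 1 (exponential step size).** *Assume (A1)–(A3). Let $\ell=\ln(T/\beta)$ and $C(\beta)=\exp(2\beta/(\kappa\ell))$. SGD with step sizes (1) satisfies*

$$
\Delta_{T+1}\le\exp\Big(-\frac{0.69\,(T-\beta)}{\kappa\ell}\Big)\Delta_1+\frac{Lb}{2\mu^2}\cdot\frac{\ell+\beta/\kappa}{T}. \tag{5}
$$

*It also satisfies*

$$
\Delta_{T+1}\le C(\beta)\exp\Big(-\frac{0.69\,T}{\kappa\ell}\Big)\Delta_1+\frac{Lb}{2\mu^2}\cdot\frac{C(\beta)\,\ell^2}{T}. \tag{6}
$$

**Theorem 2 (cosine step size).** *Assume (A1)–(A3). For every $T\ge1$, SGD with step sizes (2) satisfies*

$$
\Delta_{T+1}\le\exp\Big(-\frac{T-1}{2\kappa}\Big)\Delta_1+\frac{Lb}{\mu^2}\Big(\frac{\pi^2}{\kappa T^2}\Big)^{1/3}. \tag{7}
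$$

**Comparison with the original statements.** Inequality (6) is Theorem 1 of Li et al. (2021), with their constant $5/e^2$ lowered to $1/2$. Their statement formally admits $T=\beta$, but its right-hand side is undefined there. Their exponent is printed with $\mu/(L+a)$ in place of $1/\kappa=\mu/(L(1+a))$. The latter is what their own proof yields.

The first term of (7) is the same as in their Theorem 2. Their noise term is printed as

$$
\frac{\pi^4b}{32(1+a)T^4}\bigg[\Big(\frac{8T^2}{\mu}\Big)^{4/3}+\Big(\frac{6T^2}{\mu}\Big)^{5/3}\bigg]. \tag{8}
$$

This expression is missing powers of $\eta_0$. To restore them, multiply $f$ and $\boldsymbol g_t$ by $\eta_0$, which makes $L(1+a)=1$ and leaves the iterates unchanged. Applying (8) and scaling back gives

$$
\frac{\pi^4B}{16}\Big[8^{4/3}(\kappa T^2)^{-2/3}+6^{5/3}(\kappa T^2)^{-1/3}\Big].
$$

This exceeds $120\,B(\kappa T^2)^{-1/3}$, while the noise term of (7) is at most $4.3\,B(\kappa T^2)^{-1/3}$.

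Thus (6) and (7) imply both statements exactly as printed under the normalization $L(1+a)=1$, to which every problem can be rescaled. Without a normalization, the printed statements are false (Appendix A.2).

**Choice of $\beta$.** The noise term in (6) grows exponentially with $\beta/(\kappa\ell)$. Inequality (5) shows that this growth is only an artifact of the bound. In particular, every $\beta\le\kappa$ gives a noise term of at most $B(\ell+1)/T$.

**Proofs of the Theorems.** We use two lemmas. The first is the usual descent inequality (Karimi et al., 2016; Li et al., 2021), proved in Appendix A.1.

**Lemma 1.** *Assume (A1)–(A3) and $0\le\eta_t\le\eta_0$ for $t=1,\dots,T$. Then $0\le h_t\le1$ and (3) holds for these $t$.*

The second is identity (4), with room to replace $h_t$ by a larger number.

**Lemma 2.** *In the setting of Lemma 1, let $\delta\ge0$ and $u_1,\dots,u_{T+1}$ satisfy*

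$$
u_t\ge h_t\quad\text{and}\quad u_t-u_{t+1}\le\delta h_t\qquad\text{for }t=1,\dots,T.
$$

*Then $\Delta_{T+1}\le\exp\big(-\sum_{t=1}^Th_t\big)\Delta_1+B(u_{T+1}+\delta)$.*

*Proof.* The two hypotheses give

$$
(1-h_t)(u_t+\delta)+h_t^2=(u_t-\delta h_t)+\delta-h_t(u_t-h_t)\le u_{t+1}+\delta.
$$

So, by (3), $D_t=\Delta_t-B(u_t+\delta)$ satisfies $D_{t+1}\le(1-h_t)D_t$. Since $1-h_t\ge0$ and $D_1\le\Delta_1$, we get $D_{T+1}\le\Delta_1\prod_t(1-h_t)\le\Delta_1\exp(-\sum_th_t)$. ∎

*Proof of Theorem 1.* Lemma 2 applies with $u_t=\alpha^t/\kappa$ and $\delta=1-\alpha$, and both hypotheses hold with equality. We have $\alpha=e^{-\ell/T}$ and $\ell/T\le(\ln T)/T\le1/e$. Hence $1-\alpha\le\ell/T$ and $\alpha\ge e^{-1/e}>0.69$. As $\alpha^T=\beta/T$,

$$
u_{T+1}+\delta\le\frac{\beta/\kappa+\ell}{T},\qquad
\sum_{t=1}^Th_t=\frac{\alpha(1-\beta/T)}{\kappa(1-\alpha)}\ge\frac{0.69\,(T-\beta)}{\kappa\ell}.
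$$

This proves (5).

To obtain the form (6), put $z=\beta/(\kappa\ell)$, so that $C(\beta)=e^{2z}$. The first term of (5) is at most that of (6), because $e^{0.69z}\le C(\beta)$. If $\ell\ge1$, the same holds for the second terms, because $\ell+\beta/\kappa=\ell(1+z)\le\ell^2C(\beta)$.

If $\ell<1$, then $T<e\beta$, and it suffices to add up the noise without damping it. Using $1-h_t\le e^{-h_t}\le1$ in (3) gives $\Delta_{T+1}\le\exp(-\sum_th_t)\Delta_1+B\sum_th_t^2$. The first term is bounded as before. For the second, $ez\le e^z$ gives

$$
\sum_{t=1}^Th_t^2\le\frac{T}{\kappa^2}\le\frac{(e\beta/\kappa)^2}{T}=\frac{(ez)^2\ell^2}{T}\le\frac{C(\beta)\,\ell^2}{T}.\qquad∎
$$

*Proof of Theorem 2.* Set

$$
\delta=\Big(\frac{\pi^2}{\kappa T^2}\Big)^{1/3},\qquad u_t=\max\{h_t,\delta\}\ \text{ for }t\le T,\qquad u_{T+1}=\delta.
$$

We check that $u_t-u_{t+1}\le\delta h_t$. If $h_t\le\delta$, then $u_t=\delta\le u_{t+1}$. If $h_t>\delta$, then $t<T$, since $h_T=0$. The cosine is $1$-Lipschitz, so $\sqrt{h_t}=\kappa^{-1/2}\cos\frac{t\pi}{2T}$ drops by at most $\frac{\pi}{2T\sqrt\kappa}=\frac12\delta^{3/2}$ in one step. Therefore

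$$
u_t-u_{t+1}\le h_t-h_{t+1}\le2\sqrt{h_t}\big(\sqrt{h_t}-\sqrt{h_{t+1}}\big)\le\delta^{3/2}\sqrt{h_t}\le\delta h_t.
$$

Lemma 2 now gives the noise term $2B\delta$, as claimed. Finally, $h_t+h_{T-t}=1/\kappa$ for $1\le t<T$ and $h_T=0$, so $\sum_{t=1}^Th_t=(T-1)/(2\kappa)$. ∎

## 5 Conclusion

If the step size loses a fraction $\delta$ of its value at each iteration, the noise contributes at most $B(h_t+\delta)$ to the error. This is the stationary error of the current step size plus a fixed lag. The exponential schedule has $\delta\le\ln(T/\beta)/T$ throughout. The cosine schedule obeys such a decay bound, with $\delta$ of order $(\kappa T^2)^{-1/3}$, until $h_t$ itself falls below $\delta$. These two values of $\delta$ account for the two rates. Neither depends on $b$, which explains why both schedules adapt to the noise.

## References

- L. Bottou, F. E. Curtis, and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 60(2):223–311, 2018.
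- K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25(3):463–483, 1954.
- A. Dieuleveut, G. Fort, E. Moulines, and H.-T. Wai. Stochastic approximation beyond gradient for signal processing and machine learning. arXiv:2302.11147, 2023.
- L. Jiang, X. Li, A. Milzarek, and J. Qiu. A generalized version of Chung's lemma and its applications. arXiv:2406.05637, 2024.
- H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. In *ECML PKDD*, 2016.
- Q. Li and H.-T. Wai. State dependent performative prediction with stochastic approximation. arXiv:2110.00800, 2021.
- X. Li, Z. Zhuang, and F. Orabona. A second look at exponential and cosine step sizes: Simplicity, adaptivity, and performance. In *ICML*, PMLR 139:6553–6564, 2021. arXiv:2002.05273.
- I. Loshchilov and F. Hutter. SGDR: Stochastic gradient descent with warm restarts. In *ICLR*, 2017.
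- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- S. Vaswani, B. Dubois-Taine, and R. Babanezhad. Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent. In *ICML*, PMLR 162:22015–22059, 2022.
- X. Wang, S. Magnússon, and M. Johansson. On the convergence of step decay step-size for stochastic optimization. arXiv:2102.09393, 2021.

## A Appendix

### A.1 Proof of Lemma 1

By (A1), for all $\boldsymbol x,\boldsymbol y$ (Nesterov, 2004, Lemma 1.2.3),

$$
f(\boldsymbol y)\le f(\boldsymbol x)+\langle\nabla f(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\frac L2\|\boldsymbol y-\boldsymbol x\|^2. \tag{9}
$$

Unbiasedness and (A3) give $\mathbb E_t\|\boldsymbol g_t\|^2\le(1+a)\|\nabla f(\boldsymbol x_t)\|^2+b$. Hence

$$
\begin{aligned}
\mathbb E_tf(\boldsymbol x_{t+1})
&\le f(\boldsymbol x_t)-\eta_t\Big(1-\frac{L(1+a)\eta_t}{2}\Big)\|\nabla f(\boldsymbol x_t)\|^2+\frac{Lb}{2}\eta_t^2\\
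&\le f(\boldsymbol x_t)-h_t\big(f(\boldsymbol x_t)-f^\star\big)+Bh_t^2,
\end{aligned}
$$

where the second line uses $L(1+a)\eta_t\le1$ and (A2). Subtracting $f^\star$ and taking expectations gives (3).

Next, take $\boldsymbol x$ with $f(\boldsymbol x)>f^\star$ and put $\boldsymbol y=\boldsymbol x-\nabla f(\boldsymbol x)/L$ in (9). Since $f(\boldsymbol y)\ge f^\star$, we get $\|\nabla f(\boldsymbol x)\|^2\le2L(f(\boldsymbol x)-f^\star)$. Together with (A2), this gives $\mu\le L$, so $0\le h_t\le1/\kappa\le1$. ∎

### A.2 The two corrections are necessary

Both examples use $f(x)=Lx^2/2$ on $\mathbb R$, with $\mu=L$.

**Exponential step size.** Use exact gradients, so that (A3) holds with $b=0$ and any $a$. Take $L=a=99$, $T=3$, $\beta=1$, and $x_1\ne0$. Then $\kappa=100$ and

$$
\Delta_4/\Delta_1=\prod_{t=1}^3(1-h_t)^2\ge0.99^6>0.9.
$$

With $\mu/(L+a)$ in the exponent, the bound would assert $\Delta_4/\Delta_1\le\exp\big((0.02-1.035)/\ln3\big)<0.5$.

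**Cosine step size.** Take $T=2$, $x_1=0$, and $g_t=Lx_t+L\xi_t$, where the $\xi_t$ are independent uniform signs. Then (A3) holds with $a=0$ and $b=L^2$. Since $\eta_1=1/(2L)$ and $\eta_2=0$, we have $|x_3|=1/2$. Thus $\Delta_1=0$ and $\Delta_3=L/8$. Expression (8) is $O(L^{2/3})$, so it is smaller than $\Delta_3$ for large $L$.
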